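\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\vv}{\mathbf v}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\sm}{\operatorname{softmax}}
\newcommand{\rr}{\rho_{\mathrm{rise}}}
\newcommand{\rl}{\rho_{\mathrm{life}}}

\title{The Lifetime of Context Reliance:\\ Sharp Thresholds for Context-Parametric Inversion at Every Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
During instruction finetuning, a language model's willingness to follow a context that contradicts its memory often rises and then falls. \citet{goyal} named this \textbf{context-parametric inversion} and analyzed it in a one-layer transformer, for two gradient steps at a suitably large learning rate. We analyze the same model for all time and at every learning rate, without their data symmetry assumption. On $n$ examples, of which $n_+$ favor the context and $n_-$ favor memory, the log-odds of attending to an unseen context are $\frac{n_+-n_-}{n+1}\log t$ plus an explicit constant and $o(1)$. In their two-type model, reliance rises and then ends below its starting value if and only if the fraction of context-critical examples lies strictly between an explicit threshold and $1/2$. We also determine how long the initial gain survives. For a fixed mixture, this lifetime has order $n$, $n\log n$ or $\sqrt n\,e^{nI}$, according to the sign of one statistic of the data. The exponent $I$ is explicit, and is a Kullback--Leibler divergence for two types. In the exponential phase, the rescaled attention odds converge to one universal inverted U.
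\end{abstract}

\section{Introduction}

A language model can answer from its input context or from knowledge stored in its weights. When the two disagree, one usually wants the context to win, and instruction finetuning (IFT) is expected to teach this. \citet{goyal} found that it does so only for a while: across several models and datasets, context reliance peaks and then declines.

Their main theorem concerns a one-layer transformer with frozen values. The training set mixes context-critical examples with examples whose answers the model already knows, and the former make up at least half. Let $M^{(t)}$ be the preference for the context's answer on a conflicting test input after $t$ steps. The theorem states that, for some learning rate,
\begin{equation}\label{eq:two}
M^{(1)}>M^{(0)}\quad\text{and}\quad M^{(1)}>M^{(2)}.
\end{equation}
Does a decline also occur at small learning rates? Is it permanent? How large is it, and when does it come? Two steps cannot settle these questions. We answer them in the same architecture.

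First, the drop in \eqref{eq:two} is an overshoot, which disappears when the learning rate is small (Proposition~\ref{prop:two}). The end of training is decided by a count, in which each example has one vote regardless of its strength. At every learning rate, reliance converges to its maximum if most examples favor the context, and to its minimum if most favor memory. We give the exact rate (Theorem~\ref{thm:limit}). This yields a necessary and sufficient condition for a lasting inversion (Corollary~\ref{cor:iff}). The mixtures that satisfy it are disjoint from those covered by the earlier theorem.

Second, the time at which the gain is lost has a phase transition of its own. Below a critical fraction of context-critical data, this time is polynomial in the dataset size. Above it, the time is exponential, and we find the exponent (Theorem~\ref{thm:finite}). For mixtures of any fixed number of example types, we determine the lifetime up to a constant factor in both phases and at the transition. We also find the limiting shape of the curve in the exponential phase (Theorem~\ref{thm:phase}).

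\section{Related Works}

\paragraph{Knowledge Conflicts:} The model, the data categories and the measure $M^{(t)}$ are due to \citet{goyal}, which is the closest work. We know of no later extension of their theorem beyond two steps. \citet{longpre} study conflicts through entity substitution and propose training on substituted data. \citet{uzunoglu} show experimentally that informative training contexts increase context reliance.

\paragraph{Transient Strategies:} In-context learning can emerge and then fade \citep{singh}. \citet{chan}, \citet{nguyen} and \citet{gibson} study its competition with in-weights learning in simplified models. \citet{bonnaire} find a memorization time linear in the dataset size for diffusion models. In our setting no new facts are stored, and the reversal takes place entirely inside attention.

\paragraph{Training Dynamics of Attention:} Gradient descent approaches a max-margin direction in logistic regression \citep{soudry}, even with large steps \citep{wu}. Under suitable conditions it does so for attention as well \citep{tarzanagh,vasudeva}. The leading coefficient in Theorem~\ref{thm:limit} is the one this theory suggests, and our last step in that proof follows the residual argument of \citet{soudry}. Our proof is direct because the loss is nonconvex and the step size is unrestricted. Splitting the weights into a shared part and example-specific parts is standard in work on benign overfitting \citep{magen,sakamoto}. \citet{sagawa} use such a split to explain why a majority group controls a shared feature. \citet{sakamoto} also obtain an exponentially long time scale, for delayed generalization with small steps and a small fraction of noisy labels. Ours concerns the loss of a behavior already acquired, and has matching upper and lower bounds.

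\section{Context-parametric inversion}\label{sec:setup}

\paragraph{Model Setup} We use the model of \citet{goyal}. There are subject tokens $s$, $K_A$ answer tokens $c$, and a relation token $r$. The embeddings are
\[
\phi(s)=(\tilde s+\theta_S)/\sqrt2,\qquad \phi(c)=(\tilde c+\theta_C)/\sqrt2,
\]
where $\theta_S,\theta_C,\phi(r)$ and all the $\tilde s,\tilde c$ are orthonormal. The value matrix and output head are frozen, so each token $x$ has a fixed logit vector $\vv(x)=W_H^\top W_V\phi(x)$. As in their analysis, $r$ does not attend to itself. Write $\sigma(u)=1/(1+e^{-u})$. On the input $[c,s,r]$, the output logits are
\[
p\,\vv(c)+(1-p)\,\vv(s),\qquad p=\sigma(u),\qquad u=(\phi(c)-\phi(s))^\top W_{KQ}\,\phi(r).
\]
Initially $u=0$ for every pair $(c,s)$.

\paragraph{Objective} The training set consists of $n$ inputs $[c_i,s_i,r]$ with labels $c_i$. The $c_i$ are distinct, and so are the $s_i$. Let $\ell_i(p)$ be the cross-entropy of example $i$ when its context receives attention $p$. We run gradient descent on $W_{KQ}$ for the average loss, with a constant learning rate $\eta>0$.

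\paragraph{Context Reliance} The test input $[c,s,r]$ has a context and a subject that do not occur in finetuning, and the model remembers an answer $a\ne c$ for $s$. Formally, $b_c=\vv(c)_c-\vv(c)_a>0$ and $b_s=\vv(s)_a-\vv(s)_c>0$. Let $g_t$ be the value of $u$ on this input after $t$ steps. Then
\[
M^{(t)}:=\frac{\Pr(c)}{\Pr(c)+\Pr(a)}=\sigma\big((b_c+b_s)\,\sigma(g_t)-b_s\big).
\]
This is strictly increasing in $g_t$, with infimum $M_{\min}=\sigma(-b_s)$ and supremum $M_{\max}=\sigma(b_c)$. The \emph{lifetime} of context reliance is
\[
T=\sup\{t: M^{(t)}\ge M^{(0)}\}=\sup\{t:g_t\ge0\}.
\]

\subsection{IFT Data Composition}

Call $\psi_i(p)=-\ell_i'(p)$ the \emph{pull} of example $i$ toward its context, and let $\bar\psi=\frac1n\sum_i\psi_i$.

\begin{assumption}[Definite Preference]\label{as}
No $\psi_i$ vanishes on $[0,1]$.
\end{assumption}

We assume this throughout. Let $\epsilon_i$ be the sign of $\psi_i$, and let $n_+$ and $n_-$ count the \emph{positive} and \emph{negative} examples. The assumption holds, for instance, when each $\vv(c_i)-\vv(s_i)$ is nonconstant and has its largest or smallest entry at the label. All $n$ pulls may differ.

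In the \textbf{two-type model}, $\vv(c_i)$ and $\vv(s_i)$ agree except at the label, and $\sm(\vv(c_i))_{c_i}=\delta_C$. There are two categories.
\begin{itemize}
\item[(a)] \textbf{Context-critical points}, a fraction $\rho\in(0,1)$, have $\sm(\vv(s_i))_{c_i}=\delta_0<\delta_C$.
\item[(b)] \textbf{Non-context-critical points}, the rest, have $\sm(\vv(s_i))_{c_i}=\delta_M>\delta_C$.
\end{itemize}
The data of \citet{goyal} have this form, with $\delta_0$ at chance level: $\frac1{2K_A}\le\delta_0\le\frac1{K_A}$. Put $\alpha=\logit\delta_C$, $D_+=\alpha-\logit\delta_0$ and $D_-=\logit\delta_M-\alpha$. The log-odds of the label are affine in $p$, so the two pulls are
\begin{equation}\label{eq:pulls}
\psi_+(p)=D_+\,\sigma\big(-\alpha+(1-p)D_+\big),\qquad
\psi_-(p)=-D_-\,\sigma\big(-\alpha-(1-p)D_-\big).
\end{equation}
The values of $\rho$ at which $\bar\psi(1/2)$ and $\bar\psi(1)$ change sign are, respectively,
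\[
\rr=\frac{|\psi_-(1/2)|}{\psi_+(1/2)+|\psi_-(1/2)|}\quad<\quad\rl=\frac{D_-}{D_++D_-}.
\]

\section{Why does reliance drop at the second step?}

\begin{proposition}[The First Two Steps]\label{prop:two}
For every $\eta>0$, $M^{(1)}>M^{(0)}$ if and only if $\bar\psi(1/2)>0$. Suppose this holds.
\begin{itemize}
\item \textbf{Small steps.} For all sufficiently small $\eta$, $M^{(2)}>M^{(1)}$.
\item \textbf{Large steps.} If some negative example $k$ has $|\psi_k(1/2)|<2n\bar\psi(1/2)+\min_{\epsilon_i=1}\psi_i(1/2)$, then \eqref{eq:two} holds for all sufficiently large $\eta$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:two}. The proposition recovers the theorem of \citet{goyal} when $\rho\ge1/2$ and $\psi_+(1/2)>|\psi_-(1/2)|$. The latter inequality is their Lemma~6, and it needs to be added as a hypothesis. For example, their assumptions allow $K_A=10^4$, $\delta_C=4\cdot10^{-4}$ and $\delta_M=1/2$. Then $\psi_+(1/2)<2.1$ and $|\psi_-(1/2)|>7.6$, so at $\rho=1/2$ the first step lowers reliance for every $\eta$.

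A drop at the second step therefore requires a long first step. We now turn to a decline that does not depend on the step size.

\section{Theoretical analysis of the whole trajectory}

\subsection{Where does context reliance end up?}

Let $\gamma_i=\psi_i(1)$ for positive examples and $\gamma_i=|\psi_i(0)|$ for negative ones. Define
\[
\nu=\frac{n_+-n_-}{n+1},\qquad \Gamma=\frac1{n+1}\sum_{i=1}^n\epsilon_i\log\frac{\gamma_i}{1-\nu\epsilon_i}.
\]

\begin{theorem}[Test-Time Dynamic at Every Learning Rate]\label{thm:limit}
For every dataset satisfying Assumption~\ref{as} and every $\eta>0$, as $t\to\infty$,
\begin{equation}\label{eq:law}
g_t=\nu\log\frac{\eta t}{n}+\Gamma+o(1),\qquad t\,(g_{t+1}-g_t)\to\nu .
\end{equation}
In particular:
\begin{itemize}
\item If $n_+<n_-$, then $M^{(t)}$ is eventually strictly decreasing and $M^{(t)}-M_{\min}=\Theta(t^{-|\nu|})$.
\item If $n_+=n_-$, then $g_t\to\Gamma$.
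\item If $n_+>n_-$, then $M^{(t)}$ is eventually strictly increasing and $M_{\max}-M^{(t)}=\Theta(t^{-\nu})$.
\end{itemize}
The same holds for minibatch descent with arbitrary batches and order, if $t$ counts epochs and each example's gradient is applied once per epoch with weight $\eta/n$.
\end{theorem}

We prove this in Appendix~\ref{app:limit}. The idea is that each training example eventually attends to its preferred token, with log-odds $\log t+O(1)$. An unseen input inherits the sum of the signed log-odds divided by $n+1$. The strengths of the pulls thus affect only the constant term, although they decide the first step. An inversion results when the strengths favor the context and the count favors memory.

\begin{corollary}[Lasting Inversion]\label{cor:iff}
In the two-type model, for every $\eta>0$,
\[
M^{(1)}>M^{(0)}>\lim_{t\to\infty}M^{(t)}\qquad\Longleftrightarrow\qquad \rr<\rho<\tfrac12 .
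\]
In this range the limit is $M_{\min}$.
\end{corollary}

\subsection{How long does the initial gain last?}

The next result is nonasymptotic. This matters for the data of \citet{goyal}, where $\delta_0$ depends on a vocabulary that must grow with $n$.

\begin{theorem}[Polynomial or Exponential Lifetime]\label{thm:finite}
Consider the two-type model with $\rr<\rho<1/2$, any $n$ and any $\eta>0$. Put
\[
I=\begin{cases}\rho\log\frac{\rho}{\rl}+(1-\rho)\log\frac{1-\rho}{1-\rl},&\rho>\rl,\\ 0,&\rho\le\rl,\end{cases}
\qquad
\kappa=\max\Big\{D_+,D_-,\frac{4}{(1-\delta_M)\min(D_+,D_-)}\Big\},
\]
and $\lambda=\kappa e^{\eta\kappa}$. Then
\[
\frac{e^{nI}-1}{\lambda}\ \le\ \eta T\ \le\ n^2\lambda^{15/(1-2\rho)}\,e^{nI}.
\]
Moreover, $g_t$ increases strictly until it reaches $nI$, which takes at least $(e^{nI}-1)/(\eta\lambda)$ steps.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Suppose $\delta_C,\delta_M,\eta$ are fixed, $\delta_0$ is at chance level, $K_A$ is polynomial in $n$, and $\rho$ stays away from $1/2$. The theorem then gives $\log T=nI+O(\log n)$.

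The inversion can be almost total. Take $\delta_0=\sigma(-10)$, $\delta_C=0.4$ and $\delta_M=0.9$, with $b_c=D_+$ and $b_s=D_++D_-$ as in \citet{goyal}. Then $\rr\approx0.07$ and $\rl\approx0.21$. For $\rho=0.3$ and $n=1000$ we have $nI>20$. At every learning rate, reliance starts near $0.21$, rises above $0.9999$, and ends below $10^{-5}$.

\subsection{What happens for general mixtures?}

Now fix finitely many example types, with pulls $\psi_j$ and proportions $\pi_j>0$. Let $n\to\infty$ through values for which all $\pi_jn$ are integers. Write $Z_t=e^{g_t}$ for the test input's odds of attending to its context, and $Z_{\max}=\max_tZ_t$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Three Phases and a Universal Inverted U]\label{thm:phase}
Suppose $\bar\psi(1/2)>0$ and $n_+<n_-$, and fix any $\bar\eta<\infty$. The following hold as $n\to\infty$, uniformly in $0<\eta\le\bar\eta$, with constants depending only on the mixture and $\bar\eta$.
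\begin{itemize}
\item \textbf{Linear phase.} If $\bar\psi(1)<0$, then $\eta T=\Theta(n)$ and $Z_{\max}=\Theta(1)$. The peak attention $\max_t\sigma(g_t)$ is at least $p^*-o(1)$, where $p^*>1/2$ is the zero of $\bar\psi$.
\item \textbf{Critical phase.} If $\bar\psi(1)=0$, then $\eta T=\Theta(n\log n)$ and $Z_{\max}=\Theta(\sqrt n)$.
\item \textbf{Exponential phase.} If $\bar\psi(1)>0$, then $\eta T=\Theta(\sqrt n\,e^{nI})$ and $Z_{\max}=\Theta(e^{nI})$, where
\begin{equation}\label{eq:I}
I=\max_{\tau\ge0}\Lambda(\tau)>0,\qquad \Lambda(\tau)=\sum_j\pi_j\log\big(1+\tau\,\psi_j(1)\big),
\end{equation}
and the maximum is over the domain of $\Lambda$. Furthermore,
\begin{equation}\label{eq:U}
\max_{0\le t\le T}\Big|\frac{Z_t}{Z_{\max}}-\exp\Big(-\tfrac12\Phi^{-1}(t/T)^2\Big)\Big|\to0 .
\end{equation}
In particular, context reliance peaks at time $(1/2+o(1))T$.
\end{itemize}
\end{theorem}

See Appendix~\ref{app:phase} for the proof. Informally, the shared attention direction moves $n$ times faster than the example-specific ones. If $\bar\psi(1)<0$, it stays bounded while they catch up. If $\bar\psi(1)>0$, it saturates the softmax on all examples first. This suppresses the very gradients that will later reverse it.

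For two types, \eqref{eq:I} is the divergence in Theorem~\ref{thm:finite}. To see this, substitute $y=\rl(1+\tau\psi_+(1))$, which gives $\Lambda=\rho\log\frac y{\rl}+(1-\rho)\log\frac{1-y}{1-\rl}$. In general, \eqref{eq:I} has the form of the optimal growth rate of a repeated bet \citep{kelly}. The curve in \eqref{eq:U} is the normalized Gaussian isoperimetric profile. It depends on neither the data nor the learning rate.

\section{Potential mitigation strategies}

\paragraph{How Much Filtering Is Enough?} \citet{goyal} remove the examples that are easiest without their context. Our results give two targets for such a filter. Making the positive examples a majority sends reliance to $M_{\max}$. Making $\bar\psi(1)$ positive postpones the decline for exponentially long, which can be much cheaper: with $\delta_C,\delta_M$ fixed and $\delta_0$ at chance level, $\rl=\Theta(1/\log K_A)$. If memorized examples differ only in $\delta_M$, then \eqref{eq:pulls} shows that removing the best-memorized ones first raises $\bar\psi(1)$ fastest. This agrees with their choice of filter.

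\paragraph{Does Counterfactual Augmentation Help?} A counterfactual example whose label is the largest entry of $\vv(c)-\vv(s)$ is positive. It enters $\bar\psi(1)$ with its full strength, but it has only one vote in $\nu$. A few strong examples can therefore lengthen the lifetime without changing the limit. Lowering the learning rate changes neither the limit nor the phase.

\section{Conclusion}

In this model, $\bar\psi(1/2)$ decides whether context reliance rises, $n_+-n_-$ decides where it ends, and $\bar\psi(1)$ decides how long a temporary gain lasts. None of the three involves the learning rate. We have kept the frozen values and orthogonal embeddings of the original theorem, and joint training of $W_V$ remains open. The decline we prove comes from repeated passes over the data. It does not by itself account for the peaks within one epoch that \citet{goyal} observe in deep networks.

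\begin{thebibliography}{99}
\bibitem[Bonnaire et~al.(2025)]{bonnaire} T.~Bonnaire, R.~Urfin, G.~Biroli, M.~M\'ezard. Why diffusion models don't memorize: The role of implicit dynamical regularization in training. arXiv:2505.17638, 2025.
\bibitem[Chan et~al.(2025)]{chan} B.~Chan, X.~Chen, A.~Gy\"orgy, D.~Schuurmans. Toward understanding in-context vs.\ in-weight learning. ICLR, 2025.
\bibitem[Gibson et~al.(2026)]{gibson} C.~Gibson, W.~Cui, G.~Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151, 2026.
\bibitem[Goyal et~al.(2025)]{goyal} S.~Goyal, C.~Baek, J.~Z. Kolter, A.~Raghunathan. Context-parametric inversion: Why instruction finetuning can worsen context reliance. ICLR, 2025. arXiv:2410.10796.
\bibitem[Kelly(1956)]{kelly} J.~L. Kelly. A new interpretation of information rate. Bell System Technical Journal 35, 1956.
\bibitem[Longpre et~al.(2021)]{longpre} S.~Longpre et al. Entity-based knowledge conflicts in question answering. EMNLP, 2021.
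\bibitem[Magen et~al.(2024)]{magen} R.~Magen, S.~Shang, Z.~Xu, S.~Frei, W.~Hu, G.~Vardi. Benign overfitting in single-head attention. arXiv:2410.07746, 2024.
\bibitem[Nguyen and Reddy(2024)]{nguyen} A.~Nguyen, G.~Reddy. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. arXiv:2412.00104, 2024.
\bibitem[Sagawa et~al.(2020)]{sagawa} S.~Sagawa, A.~Raghunathan, P.~W. Koh, P.~Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.
\bibitem[Sakamoto and Sato(2025)]{sakamoto} K.~Sakamoto, I.~Sato. Benign overfitting in token selection of attention mechanism. ICML, 2025. arXiv:2409.17625.
\bibitem[Singh et~al.(2023)]{singh} A.~Singh et al. The transient nature of emergent in-context learning in transformers. NeurIPS, 2023.
\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, N.~Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.
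\bibitem[Tarzanagh et~al.(2023)]{tarzanagh} D.~A. Tarzanagh, Y.~Li, X.~Zhang, S.~Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596, 2023.
\bibitem[Uzunoglu et~al.(2026)]{uzunoglu} A.~Uzunoglu, B.~Van Durme, D.~Khashabi. Context scaling is no free lunch. arXiv:2608.12218, 2026.
\bibitem[Vasudeva et~al.(2024)]{vasudeva} B.~Vasudeva, P.~Deora, C.~Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.
\bibitem[Wu et~al.(2023)]{wu} J.~Wu, V.~Braverman, J.~D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Definitions and Notation}

We write $\Delta y=y_{t+1}-y_t$ and often omit the time index. Let $u_i$ be the attention log-odds of training example $i$, and put $h_i(u)=\sigma'(u)\,\psi_i(\sigma(u))$.

\begin{lemma}[Reduction]\label{lem:red}
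There are sequences $w_i$ with $w_i(0)=0$ such that
\begin{equation}\label{eq:dyn}
\Delta w_i=\frac\eta n\,h_i(u_i),\qquad u_i=g+w_i,\qquad g=\sum_{i=1}^n w_i .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbf d_i=\phi(c_i)-\phi(s_i)$. The negative gradient of the average loss is $\frac1n\sum_ih_i(u_i)\,\mathbf d_i\phi(r)^\top$. Hence $W_{KQ}^{(t)}=W_{KQ}^{(0)}+\sum_iw_i(t)\,\mathbf d_i\phi(r)^\top$. Orthonormality gives $\langle\mathbf d_i,\mathbf d_j\rangle=1+\mathbf 1\{i=j\}$, and $\langle\phi(c)-\phi(s),\mathbf d_j\rangle=1$ for the test input.
\end{proof}

Put $x_i=\epsilon_iw_i$ and $f_i=|h_i(u_i)|$. Then $\Delta x_i=\frac\eta nf_i$, so each $x_i$ is nonnegative and increasing. Since $\frac14e^{-|u|}\le\sigma'(u)\le e^{-|u|}$, Assumption~\ref{as} gives a constant $\kappa\ge1$ with
\begin{equation}\label{eq:kappa}
\kappa^{-1}e^{-|u_i|}\le f_i\le\kappa e^{-|u_i|}.
\end{equation}
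By \eqref{eq:pulls}, the $\kappa$ of Theorem~\ref{thm:finite} works in the two-type model, and it is at least $2$. With $B=\eta\kappa$, we have $\Delta x_i\le B/n$, $|\Delta g|\le B$ and $|\Delta u_i|\le2B$.

The pulls are smooth. Also, $-\psi_i'(p)$ is the variance of the entries of $\vv(c_i)-\vv(s_i)$ under the output distribution. This vector is nonconstant because $\psi_i\neq0$. Hence $\psi_i'<0$ on $[0,1]$.

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

Let $m=\bar\psi(1/2)$. By \eqref{eq:dyn}, $g_1=\eta m/4$, which proves the first claim. Also
\[
u_i(1)=\frac\eta4\Big(m+\frac{\psi_i(1/2)}n\Big),\qquad g_2-g_1=\frac\eta n\sum_ih_i(u_i(1)).
\]
As $\eta\to0$, $(g_2-g_1)/\eta\to m/4>0$. For large steps, the hypothesis gives $|m+\psi_k(1/2)/n|<m+\psi_i(1/2)/n$ for every positive $i$. By \eqref{eq:kappa}, $f_i(1)/f_k(1)\to0$ as $\eta\to\infty$. So $g_2<g_1$ for all large $\eta$. \qed

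\subsection{Proof of Theorem~\ref{thm:limit} and Corollary~\ref{cor:iff}}\label{app:limit}

Let $z_i=\epsilon_iu_i=x_i+\epsilon_ig$ be the log-odds with which example $i$ attends to its preferred token.

\begin{lemma}\label{lem:div}
For every $\eta>0$ and every $i$, $x_i\to\infty$ and $z_i\to\infty$.
\end{lemma}
\begin{proof}
Suppose some $x_i$ is bounded. Then $\sum_tf_i(t)<\infty$, so $|g_t|\to\infty$ and $\sum_te^{-|g_t|}<\infty$ by \eqref{eq:kappa}. As the steps of $g$ are bounded, its sign is eventually a constant $\epsilon$. Every $j$ with $\epsilon_j=\epsilon$ then has $f_j\le\kappa e^{-|g|}$, so $x_j$ is bounded. But eventually $|g|=\epsilon g\le\sum_{\epsilon_j=\epsilon}x_j$, a contradiction.

Next fix $i$ and $R>0$. Consider times so late that $x_i\ge 2R+\log(n\kappa^2)$, and suppose $z_i\le R$. Then $|z_i|\le2R-z_i$, so $f_i\ge\kappa^{-1}e^{z_i-2R}$. Every $j$ of the opposite sign has $z_j\ge-\epsilon_ig=x_i-z_i$, so $f_j\le\kappa e^{z_i-x_i}\le f_i/n$. Therefore
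\[
\Delta z_i=\frac\eta n\Big(f_i+\sum_j\epsilon_i\epsilon_jf_j\Big)\ge\frac\eta nf_i\ge\frac{\eta}{n\kappa}e^{-|z_i|}.
\]
Thus $z_i$ exceeds $R$ after finitely many steps, and afterwards never falls below $R-2B$. Since $R$ is arbitrary, $z_i\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:div},
\begin{equation}\label{eq:tail}
f_i=(1+o(1))\,\gamma_ie^{-z_i}\to0 .
\end{equation}
Let $H$ be the positive definite matrix with entries $H_{ij}=\mathbf 1\{i=j\}+\epsilon_i\epsilon_j$, so that $\Delta z=\frac\eta nHf$. Put $q_i=1-\nu\epsilon_i>0$. Then $\sum_i\epsilon_iq_i=\nu$, and hence $Hq=\mathbf 1$. For $t\ge1$ define
\[
y_i=z_i-\log\frac{\eta\gamma_it}{nq_i},\qquad \xi_i=\frac\eta nf_i-q_i\log(1+1/t).
\]
Then $\Delta y=H\xi$. By \eqref{eq:tail}, $\xi\to0$ and $t\xi_i=q_i(e^{-y_i}-1)+o(1)(1+e^{-y_i})$.

Let $Q=\frac12y^\top H^{-1}y$ and $S=\sum_iq_iy_i(1-e^{-y_i})$. As a function of $y$, $S$ is positive away from $0$ and tends to infinity with $\|y\|$. Treating $|y_i|\le1$ and $|y_i|>1$ separately gives $\sum_i(1+|y_i|)(1+e^{-y_i})=O(1+S)$. Consequently
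\[
t\,\Delta Q=(y+\tfrac12H\xi)^\top(t\xi)=-S+o(1)(1+S).
\]
For each $\delta>0$ there is thus $c>0$ such that, at all late times, $Q\ge\delta$ implies $\Delta Q\le-c/t$. As $\sum1/t$ diverges, $Q<\delta$ infinitely often. When $Q<\delta$ we have $\Delta Q=o(1)$, because $\Delta y\to0$. So $\limsup Q\le\delta$ for every $\delta$, and $y\to0$.

Summing $u_i=g+w_i$ gives $(n+1)g=\sum_i\epsilon_iz_i$. With $y\to0$ this is the first part of \eqref{eq:law}. Also $t\frac\eta nf_i\to q_i$, so $t\Delta g\to\sum_i\epsilon_iq_i=\nu$. The three cases follow from the formula for $M^{(t)}$.

For minibatches, \eqref{eq:dyn} holds from epoch to epoch with $h_i(u_i+\zeta_i)$ in place of $h_i(u_i)$. Here $\zeta_i$ is the change in $g$ within the epoch before example $i$ is processed. With $f_i=|h_i(u_i+\zeta_i)|$, we have $|\zeta_i|\le\frac\eta n\sum_jf_j\le\eta\kappa$. So \eqref{eq:kappa} holds with $\kappa e^{\eta\kappa}$ in place of $\kappa$, and the proof of Lemma~\ref{lem:div} applies. Then $\zeta_i\to0$, so \eqref{eq:tail} holds, and the rest is unchanged.
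\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
By Proposition~\ref{prop:two} and Theorem~\ref{thm:limit}, it remains to exclude the case $\rho=1/2>\rr$. We show that $\Gamma>0$ there, that is, $\psi_+(1)>|\psi_-(0)|$. If $D_+\ge D_-$, this is immediate from \eqref{eq:pulls}. Otherwise, using $\frac{d}{du}\log\sigma(-u)=-\sigma(u)$,
\[
\log\frac{\psi_+(1/2)}{\psi_+(1)}=\int_{\alpha-D_+/2}^{\alpha}\sigma\ <\ \int_{\alpha+D_-/2}^{\alpha+D_-}\sigma=\log\frac{\psi_-(1/2)}{\psi_-(0)} .
\]
Hence $\psi_+(1)/|\psi_-(0)|>\psi_+(1/2)/|\psi_-(1/2)|>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Examples of one type have the same trajectory, so we index them by $\pm$ and write $p_\pm=\sigma(u_\pm)$. Theorem~\ref{thm:limit} gives $T<\infty$. Define
\[
d=x_++x_-=u_+-u_-,\qquad \omega=\frac{f_-}{f_++f_-},\qquad F(d)=\rho d-\log(1-\rl+\rl e^d).
\]
Then $\Delta g=n(\rho-\omega)\Delta d$. The derivative $F'(d)=\rho-\sigma(\logit\rl+d)$ is decreasing, and $F(0)=0$. The maximum of $F$ on $[0,\infty)$ is $I$, attained at $d^*=\max(0,\logit\rho-\logit\rl)$.

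From $\sigma'(u)=e^{-u}\sigma(u)^2$ and \eqref{eq:pulls}, we get $\logit\omega=\logit\rl+d-E$, where
\[
E=2\log\frac{p_+}{p_-}+\log\frac{\sigma(-\alpha+(1-p_+)D_+)}{\sigma(-\alpha-(1-p_-)D_-)} .
\]
Both terms are nonnegative. The function $\log\sigma$ is $1$-Lipschitz, and each of $-\log p_-$, $1-p_-$ and $1-p_+$ is at most $e^{-u_-}$. So $E\le3\kappa e^{-u_-}$. Since $\sigma$ is $\frac14$-Lipschitz,
\begin{equation}\label{eq:F}
nF'(d)\,\Delta d\ \le\ \Delta g\ \le\ n\big(F'(d)+\kappa e^{-u_-}\big)\Delta d .
\end{equation}

\paragraph{Lower bound.} We may assume $I>0$. By Lemma~\ref{lem:div} there is a first time $t^*$ with $d\ge d^*$. By \eqref{eq:F} and concavity, $g$ increases strictly up to $t^*$ and $g_{t^*}\ge nF(d^*)=nI$. In particular $T\ge t^*$. Before $t^*$ we have $0<\Delta g\le\eta\kappa e^{-g}$, so $\Delta e^g\le e^{g+B}\Delta g\le\eta\lambda$. Reaching $g\ge nI$ therefore takes at least $(e^{nI}-1)/(\eta\lambda)$ steps.

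\paragraph{A bound on $d$.} We claim that $g_t\ge0$ implies $x_+-x_-\le3\log\lambda$ at time $t$. This holds at $t=0$. Suppose $g_{t+1}\ge0$. Then $g_t\ge-B$, so $|g_t|\le g_t+2B$, and \eqref{eq:kappa} gives
\begin{equation}\label{eq:ratio}
f_+/f_-\le\kappa^2e^{2B}e^{-(x_+-x_-)}
\end{equation}
at time $t$. If $x_+-x_-\le2\log\lambda$ at that time, the claim holds at $t+1$ because $B\le\log\lambda$. Otherwise $f_+<f_-$, so both $x_+-x_-$ and $g$ decrease. Then $g_t>g_{t+1}\ge0$, and the claim follows by induction.

Now $2g/n=(x_+-x_-)-(1-2\rho)d$. Applying the claim at time $T$ gives
\[
d_t\le d_T\le V:=\frac{3\log\lambda}{1-2\rho}\qquad(t\le T).
\]

\paragraph{A bound on $g$ up to time $T$.} If $g\le-V$, then $u_-\le u_+\le0$. Since the pulls are decreasing and $\sigma'(u_-)\le\sigma'(u_+)$, we get $\Delta g\ge\eta\sigma'(u_+)\bar\psi(1/2)>0$. Hence $g\ge-V-B$.

Let $G=V+\log(n\kappa)$. When $g\ge G$, \eqref{eq:F} gives $\Delta g\le(nF'(d)+1)\Delta d$. Consider a maximal interval of times in $[0,T]$ on which $g\ge G$. Its first time $t'$ has $g_{t'}\le G+B$. As $F'$ is monotone with range of length $1$, every $t$ in the interval satisfies
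\[
\sum_{k=t'}^{t-1}F'(d_k)\Delta d_k\le F(d_t)-F(d_{t'})+\max_k\Delta d_k\le I+2B/n .
\]
Here we used $F(d_t)-F(d_{t'})\le\int_0^\infty\max(F',0)=I$. Thus $g_t\le G+3B+nI+V$. Since $\log\kappa+3B\le V$, we conclude that $|g_t|\le nI+\log n+3V$ for all $t\le T$.

\paragraph{Upper bound.} Each of the first $T$ steps has $\Delta d\ge\frac{\eta}{n\kappa}e^{-|g|-V}$, and their sum is at most $V$. Therefore $\eta T\le n^2\kappa Ve^{4V}e^{nI}\le n^2e^{5V}e^{nI}$, using $\kappa\le e^{V/3}$ and $V\le e^{V/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}\label{app:phase}

Indices now denote types, so $g=n\sum_j\pi_jw_j$ and $\Delta g=\eta\sum_j\pi_jh_j(g+w_j)$. We take $B=\bar\eta\kappa$. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on the mixture and $\bar\eta$, and $n$ is large. Again $T<\infty$ by Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:bdd}
There is a constant $V$ such that $x_j(t)\le V$ and $g_t\ge-V$ for all $j$ and all $t\le T+1$.
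\end{lemma}
\begin{proof}
\emph{Step 1: one weight controls all the others.} Let $P$ and $N$ be the sums of $\pi_jx_j$ over the positive and the negative types, so that $g=n(P-N)$. We claim that $\Delta\max(P,N)\le\frac\eta n\kappa e^{B-|g|}$. If $|g|\le B$, this follows from $f_j\le\kappa$. If $g>B$, the maximum is $P$ both before and after the step, and positive types have $f_j\le\kappa e^{-g}$. The case $g<-B$ is symmetric. On the other hand, $\Delta e^{x_i}\ge e^{x_i}\Delta x_i\ge\frac\eta{n\kappa}e^{-|g|}$ for every $i$. Summing over time gives
\begin{equation}\label{eq:control}
\pi_jx_j\le\kappa^2e^Be^{x_i}\qquad\text{for all }i,j,t .
\end{equation}

\emph{Step 2: positive types have $u_i\ge-L$ at all times, for a constant $L$.} Suppose $i$ is positive and $u_i\le-L_0$, with $L_0$ a large constant. Then $g\le-L_0$. If $\pi_ie^{x_i}\ge\kappa^2$, then $\pi_if_i\ge\kappa e^g$, while every negative type has $f_j\le\kappa e^g$. So $\Delta g\ge0$. Otherwise all the $x_j$ are bounded by \eqref{eq:control}. Since $w_j$ has the sign of $\psi_j$, we have $\psi_j(0)e^{w_j}\ge\psi_j(0)$, and so
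\[
\Delta g=\eta e^g\Big(\sum_j\pi_j\psi_j(0)e^{w_j}+O(e^g)\Big)\ge\eta e^g\big(\bar\psi(0)-O(e^{-L_0})\big)>0 .
\]
The last step uses $\bar\psi(0)>\bar\psi(1/2)>0$. In both cases $u_i$ increases, so $L=L_0+2B$ works.

\emph{Step 3: positive types stay close together.} Let $i,k$ be positive, and suppose $x_i-x_k=u_i-u_k\ge2L+2\log\kappa$. Then $f_i\le\kappa e^{-u_i}\le\kappa^{-1}e^{-u_k-2L}\le f_k$, since $|u_k|\le u_k+2L$. So the difference does not increase. Hence $x_i-x_k\le D:=2L+2\log\kappa+B$ at all times.

\emph{Step 4: conclusion.} Let $i$ be positive, $j$ negative, and $R=D+2B+\log(\kappa^2/\min_k\pi_k)$. We show by induction that $g_t\ge0$ implies $x_i-x_j\le R+B$ at time $t$. Suppose $g_{t+1}\ge0$. If $x_i-x_j\le R$ at time $t$, the bound holds at $t+1$. Otherwise, Step 3 and the estimate \eqref{eq:ratio}, which holds for any positive and negative pair, give $f_k<\pi_jf_j$ for every positive $k$. Then both $g$ and $x_i-x_j$ decrease, so $g_t>0$ and the induction hypothesis applies.

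Let $X$ be the largest $x_i(T)$ among positive types. Then
\[
0\le g_T\le n_+X-n_-(X-R-B),
\]
so $X\le(R+B)\,n_-/(n_--n_+)$, a constant. By \eqref{eq:control}, all $x_j(T)$ are bounded, and hence so are all $x_j(t)$ for $t\le T+1$. Step 2 then bounds $g=u_i-x_i$ from below.
\end{proof}

\paragraph{Preliminaries.} Put $a_j=\psi_j(1)$ and $\mu=\bar\psi(1)$, and define
\[
\tau_t=\frac\eta n\sum_{k<t}\frac1{Z_k},\qquad A_t=\sum_j\pi_ja_je^{-w_j(t)} .
\]
Time is recovered from the clock $\tau$ by
\begin{equation}\label{eq:time}
\eta t=n\sum_{k<t}Z_k\,\Delta\tau_k .
\end{equation}
For the estimates below, $t\le T$. Lemma~\ref{lem:bdd} and \eqref{eq:kappa} give $f_j\asymp1/Z$, so $\Delta x_j\asymp\Delta\tau=O(1/n)$. Thus $x_j\asymp\tau=O(1)$. Each term of $A$ decreases, by an amount $\asymp\Delta\tau$. Hence $A$ is decreasing and $\mu-A_t\asymp\tau_t$.

We need two expressions for $\Delta Z=Z(e^{\Delta g}-1)$. First, $h_j(u)=a_je^{-u}+O(e^{-2u})$ on all of $\mathbb R$. Therefore
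\begin{equation}\label{eq:Z1}
\Delta Z=\eta\big(A+O(1/Z)\big),\qquad \Delta e^{w_j}=a_j\,\Delta\tau+O\Big(\frac{\eta}{nZ^2}\Big).
\end{equation}
Second, $h_j'(u)=O(e^{-|u|})$, so $h_j(g+w_j)=h_j(g)+O(\tau\sigma'(g))$. Since $Z\sigma'(g)=\sigma(g)^2\asymp1$ and $|\Delta g|\le B$,
\begin{equation}\label{eq:Z2}
\Delta Z=\eta\,\chi_t\big(\bar\psi(\sigma(g))+O(\tau)\big)\qquad\text{with }\chi_t\asymp1 .
\end{equation}

\begin{lemma}\label{lem:climb}
We have $\tau_T\asymp1$. Also, for each fixed $G\ge0$ with $\bar\psi(\sigma(G))>0$, we have $\max_tg_t>G$ for all large $n$.
\end{lemma}
\begin{proof}
By continuity there are $c,\delta>0$, depending also on $G$, such that $\Delta g\ge c\eta$ whenever $g\in[-B,G]$ and $\max_jx_j\le2\delta$. Start at any time with $g\in[-B,G]$ and $\max_jx_j\le\delta$. Over the next $(B+G)/(c\eta)+1$ steps each $x_j$ grows by $O(1/n)$, so $g$ exceeds $G$ within those steps. Starting at $t=0$ proves the second claim. For the first, take $G=0$. We have $g_{T+1}\in[-B,0)$, and $g$ never returns to $0$. Hence $\max_jx_j(T+1)>\delta$, and $\tau_T$ is bounded below.
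\end{proof}

\paragraph{Linear phase.} Here $A\le\mu<0$. By \eqref{eq:Z1}, $Z$ decreases whenever it exceeds a constant. Since $Z_{t+1}\le e^BZ_t$, we get $Z\asymp1$ on $[0,T]$. Now \eqref{eq:time} and Lemma~\ref{lem:climb} give $\eta T\asymp n$. The second part of that lemma gives the bound on the peak.

\paragraph{Critical phase.} Here $-A\asymp\tau$. Since $\bar\psi'<0$, we also have $\bar\psi(\sigma(g))\asymp1-\sigma(g)\asymp1/Z$. Using $\eta/Z=n\Delta\tau$ in \eqref{eq:Z1} and \eqref{eq:Z2}, we obtain positive constants with
\begin{equation}\label{eq:crit}
n\Delta\tau\,(c_2-C_2\tau Z)\ \le\ \Delta Z\ \le\ n\Delta\tau\,(C_1-c_1\tau Z).
\end{equation}
We show that $Z\asymp\min(1+n\tau,1/\tau)$.

For the upper bound, \eqref{eq:crit} gives $Z\le1+C_1n\tau$. Let $Y=\tau Z$, and suppose $Y$ exceeds a large constant. Since $Y\le\tau+C_1n\tau^2$ and $\tau=O(1)$, we then have $n\tau^2\ge2/c_1$. We also have $\Delta Z\le-c_1\eta\tau/2$. Hence
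\[
\Delta Y=\tau_{t+1}\Delta Z+\eta/n\le-c_1\eta\tau^2/2+\eta/n\le0 .
\]
As $\Delta Y$ is always bounded above, $Y=O(1)$.

For the lower bound, put $c_3=e^{-B}c_2/(2C_2)$. We prove $Z\ge\min(1+c_2n\tau/2,\ c_3/\tau)$ by induction. If $\tau Z\le c_2/(2C_2)$, then $\Delta Z\ge c_2n\Delta\tau/2$, which is at least the increase of the minimum. Otherwise $Z_{t+1}\ge e^{-B}Z_t\ge c_3/\tau_{t+1}$.

The clock runs from $0$ to $\tau_T\asymp1$ in steps of size $O(1/n)$. Over one step, $\min(1+n\tau,1/\tau)$ changes by a bounded factor. So $Z_{\max}\asymp\sqrt n$, and by \eqref{eq:time},
\[
\eta T\asymp n\int_0^{\tau_T}\min(1+n\tau,1/\tau)\,d\tau\asymp n\log n .
\]

\paragraph{Exponential phase.} Some $a_j$ is negative. So $\Lambda$ is strongly concave on its domain in $[0,\infty)$, a bounded interval, and tends to $-\infty$ at the right end. Also $\Lambda(0)=0$ and $\Lambda'(0)=\mu>0$. Let $\tau^*$ be its maximizer and $\tau^\dagger>\tau^*$ its second zero.

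Since $\bar\psi\ge\mu$, \eqref{eq:Z2} gives constants $c>0$ and $\tau^\circ\in(0,\tau^*)$ such that $\Delta Z\ge c\eta$ while $\tau\le\tau^\circ$. Let $t_0$ be the first time with $\tau>\tau^\circ$. Then $t_0\le T$, and $Z_t\ge1+c\eta t$ for $t\le t_0$. Let $t_1$ be the first time $t\ge t_0$ with $Z_t\le n$. As $Z_T\le e^B$, we have $t_1\le T$. Moreover,
\[
\sum_{t<t_1}\frac{\eta}{Z_t^2}\le\sum_{t<t_0}\frac{\eta}{(1+c\eta t)^2}+\sum_{t_0\le t<t_1}\frac{n\Delta\tau_t}{Z_t}=O(1).
\]
Write $e^{w_j}=1+a_j\tau+E_j/n$. By \eqref{eq:Z1}, $\Delta E_j=O(\eta/Z^2)$, so $E_j=O(1)$ up to time $t_1$. Lemma~\ref{lem:bdd} then gives $1+a_j\tau\ge e^{-V}/2$. Hence, for $t\le t_1$,
\begin{equation}\label{eq:Lambda}
g_t=n\Lambda(\tau_t)+\sum_j\frac{\pi_jE_j(t)}{1+a_j\tau_t}+O(1/n),\qquad A_t=\Lambda'(\tau_t)+O(1/n).
\end{equation}

In particular $g_{t_0}\asymp n$, so $t_1>t_0$ and $g_{t_1}=\log n+O(1)$. Thus $\Lambda(\tau_{t_1})\to0$. Since $\tau_{t_1}>\tau^\circ$, this forces $\tau_{t_1}\to\tau^\dagger$, so $A_{t_1}$ is below a negative constant. As $A$ is decreasing, \eqref{eq:Z1} shows that after $t_1$ the odds $Z$ decrease whenever they exceed a constant. So $Z\le n$ on $[t_1,T]$. Before $t_1$ the clock passes within $O(1/n)$ of $\tau^*$, and \eqref{eq:Lambda} gives $Z_{\max}\asymp e^{nI}$.

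It remains to apply Laplace's method to \eqref{eq:time}. Let $\beta=-\Lambda''(\tau^*)$ and $\xi_t=\sqrt{n\beta}\,(\tau_t-\tau^*)$. Consider the window of times with $|\tau_t-\tau^*|\le n^{-2/5}$, which lies inside $[t_0,t_1]$. There $Z\ge e^{nI/2}$, so the sum of $\eta/Z^2=n\Delta\tau/Z$ over the window is $o(1)$. Each $E_j$ therefore varies by $o(1)$ in the window. Also $n\Lambda(\tau_t)=nI-\xi_t^2/2+O(n^{-1/5})$ there. Outside the window we use strong concavity for $t\le t_1$, and $Z\le n$ afterwards. This gives
\[
\frac{Z_t}{Z_{\max}}=\begin{cases}(1+o(1))\,e^{-\xi_t^2/2}&\text{in the window},\\ O(e^{-c'n^{1/5}})&\text{at all other }t\le T,\end{cases}
\]
for a constant $c'>0$. Times outside the window contribute $o(Z_{\max})$ to \eqref{eq:time}. The steps of $\xi$ are $O(n^{-1/2})$, so the remaining terms form a Gaussian Riemann sum. Uniformly in $t\le T$,
\[
\eta t=Z_{\max}\sqrt{2\pi n/\beta}\,\big(\Phi(\xi_t)+o(1)\big).
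\]
Since $\xi_T\to\infty$, we get $\eta T\asymp\sqrt n\,e^{nI}$ and $t/T=\Phi(\xi_t)+o(1)$. Finally, $y\mapsto\exp(-\Phi^{-1}(y)^2/2)$, extended by $0$ at the endpoints, is uniformly continuous on $[0,1]$. This proves \eqref{eq:U}. \qed

\end{document}
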